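# A Data-Rate Theorem for Prescribed Performance Observers and STL Formation Tasks over Gaussian Feedback Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance observers let agents satisfy Signal Temporal Logic (STL) tasks with partners several hops away, but they presume links that carry real signals exactly. This paper asks how much link capacity such guarantees need. Links are white Gaussian channels with an average power limit and ideal output feedback, and agents share a clock and random numbers. Followers are fully actuated, with unknown drift and unconstrained inputs. Leaders have bounded velocities, of root-mean-square value at most $v$, that may react to the team.

The first task is to keep a relative position in a bounded Lipschitz domain $\Omega$, with probability one, at all times after a deadline. Over one link its capacity threshold is exactly $2v\sqrt{\lambda(\Omega)}$, where $\lambda(\Omega)$ is the principal Dirichlet eigenvalue. A closed-form barrier observer attains this value. For convex $\Omega$ and any number of hops, the same threshold applies to the minimum cut, up to a universal factor. We then treat pairwise norm constraints around a nominal formation, on task graphs that may have cycles and on $N$-agent networks with symmetric capacities. A ratio $\Lambda$ compares distances in the task graph with cuts in the communication graph. The condition $\Lambda\le1$ is necessary, and $\Lambda\le 1/(K\ln N)$ is sufficient for a universal constant $K$. On some networks no coding scheme can remove the logarithm.

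**Index Terms:** Multi-agent systems, Signal Temporal Logic, prescribed performance, data-rate theorems, task and communication graphs.

## I. Introduction

Teams of robots must often keep prescribed relative positions while some of their members move unpredictably. Signal Temporal Logic (STL) [3] expresses such requirements, and Prescribed Performance Control (PPC) [4] enforces them by closed-form feedback with little model knowledge [5], [6].

When collaborating agents are not neighbors, one can decompose their task along the communication graph [7] or estimate the missing states. Zaccherini, Liu and Dimarogonas [1] take the second route for acyclic task graphs. Their $k$-hop Prescribed Performance State Observer (PPSO) confines each estimation error to a funnel, and the tasks are tightened by the worst-case error. The observer has since been extended to directed switching networks [2].

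In these works a link carries a real signal exactly, so the funnels can be arbitrarily narrow on any connected graph. This leaves open whether a given physical network is good enough for a given specification. It is not even evident that hard error bounds survive unbounded link noise.

Information-theoretic control gives partial answers. The thresholds for stabilization [8], [9] depend on unstable eigenvalues, vanish for integrators, and do not involve the size of a target set. Almost sure boundedness is tied to zero-error communication [10], [11], and the scaling "speed divided by tolerance" appears in the metric entropy of Lipschitz functions [12]. Rate–distortion and rate–cost theorems [13], [14] treat expected costs under stochastic disturbances over one channel. To our knowledge, neither the exact threshold for a hard constraint under worst-case motion nor its counterpart for mismatched task and communication graphs is known.

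We study both for fully actuated followers and Gaussian links with ideal feedback. The contributions are the following.

- In contrast to [8]–[14], we obtain a closed-form threshold for a hard constraint. Over one link it is $2v\sqrt{\lambda(\Omega)}$ for every bounded Lipschitz domain, convex or not, and a prescribed performance observer is an optimal code (Theorems 1, 3 and 4).
- In contrast to [1], [2], our $k$-hop observer uses noisy links of finite capacity. For convex $\Omega$ its rate is within a universal factor of the lower bound, whatever the number of hops. For Euclidean balls in $\mathbb R^n$ the factor is $1+O(n^{-1/3})$ (Theorems 2 and 4).
- For formation tasks, with cycles allowed, a cut condition determines the required symmetric capacities within a factor $O(\ln N)$, and within a constant on tree networks (Theorem 5). The order $\ln N$ is optimal, even if relays code across tasks (Theorem 6).

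Several ingredients are borrowed. Our barrier is the one that appears for Brownian motion conditioned to stay in a domain [15]. We also use zero-error feedback signaling [16], a variant of the codeword selection in [17], Räcke's tree decompositions [18], and the diamond graphs of [19].

## II. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B_\eta$ is its open ball of radius $\eta$, and $\Delta$ is the Laplacian. Differential entropy $\mathsf h$ and mutual information $I$ are measured in nats. The letter $K$ denotes a universal constant whose value may change between occurrences. The mean power of a signal is
$$\langle h\rangle:=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\|h(t)\|^2dt .$$

### A. Signal Temporal Logic

The formula $G_{[a,\infty)}\mu$ holds if the predicate $\mu$ is true at every $t\ge a$. The deadline $a>0$ is fixed and arbitrary. The window is unbounded because capacity is a long-run quantity. We consider conjunctions of tasks
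$$G_{[a,\infty)}(x_j-x_i\in\Omega),\tag{1}$$
where $\Omega\subset\mathbb R^n$ is a bounded connected open set with Lipschitz boundary, called a *domain* below. Concave predicate functions give convex sets.

### B. Multi-agent systems

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, have states in $\mathbb R^n$. Those in $\mathcal L\subset\mathcal V$ are *leaders*, whose motion the designer does not choose. The others are *followers*:
$$\dot x_j=b_j\quad(j\in\mathcal L),\qquad \dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i\quad(i\notin\mathcal L).\tag{2}$$

**Assumption 1:** (i) The maps $f_i$ and $g_i$ are locally Lipschitz, $f_i$ is unknown, and $g_ig_i^\top\succ0$. (ii) The initial states, the $w_i$ and the $b_j$ are bounded by an unknown deterministic constant. (iii) $\langle b_j\rangle\le v_j^2$ for a known $v_j>0$.

The signals $b_j$ and $w_i$ are arbitrary progressively measurable processes with these properties, and we call them *admissible*. In particular, they may depend on the states of other agents, as the disturbances in [1] do.

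**Communication graph:** Each link $e$ of the directed graph $\mathcal G_C$ is a channel
$$dy_e=h_e\,dt+dW_e ,\tag{3}$$
whose dimension the designer chooses. The $W_e$ are independent standard Brownian motions. The sender selects $h_e$, and both ends observe $y_e$. The *load* $\frac12\langle h_e\rangle$ must not exceed $C_e>0$, which is then the Shannon capacity of the link. For $S\subset\mathcal V$, let $C(S)$ be the total capacity of the links leaving $S$. All agents have a clock and observe a further independent Brownian motion $W_0$, from which they draw shared random numbers.

A *scheme* gives each agent causal rules for its input and its transmitted signals. These rules use only the agent's own state, $W_0$, and the outputs of its own links. They may be designed offline from the graphs, the tasks and the $v_j$.

**Assumption 2:** The closed loop has a unique causal solution. The states and transmitted signals of any group $U\subset\mathcal V$ are causal measurable functions of its initial states, its own $w_i$ and $b_j$, the process $W_0$, the noises of the links on which it transmits, and the outputs of the links entering it.

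Thus information reaches a group only through its links. The schemes constructed below have this property.

Let $\mathcal Y^U_0$ be generated by the entire paths of $W_0$ and of the $W_e$ whose sender is in $U$. Let $\mathcal Y^U_t$ be generated by $\mathcal Y^U_0$ and the outputs, up to time $t$, of the links entering $U$. If the agents of $U$ have deterministic initial states and zero $w_i$ and $b_j$, then their states and transmitted signals are adapted to $\mathcal Y_t^U$.

**Remark 1:** Feedback cannot be dropped. On a single link without feedback, the output on $[0,a]$ is, given $W_0$ and the leader's path, a finite-energy shift of Brownian motion. By the Cameron–Martin theorem, any two resting positions of the leader give equivalent output laws. If these positions are far apart, (1) cannot hold almost surely for both.

### C. Prescribed performance barriers

Let $\lambda=\lambda(\Omega)$ be the principal Dirichlet eigenvalue of a domain. Its eigenfunction $\Phi$ solves $-\Delta\Phi=\lambda\Phi$. It is smooth and positive in $\Omega$ and tends to zero at the boundary. We normalize $\max\Phi=1$ and extend $\Phi$ by zero. The *barrier* $V:=-\ln\Phi\ge0$ has compact sublevel sets in $\Omega$ and satisfies
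$$\Delta V=\lambda+\|\nabla V\|^2 .\tag{4}$$

We have $\lambda(r\Omega)=\lambda(\Omega)/r^2$. Moreover, $\lambda(\Omega)$ is the limit of the eigenvalues of smooth domains exhausting $\Omega$, and also of the $\varepsilon$-neighborhoods of $\Omega$ as $\varepsilon\to0$ [20]. Define
$$c(\Omega,v):=2v\sqrt{\lambda(\Omega)} .\tag{5}$$

**Example 1:** For a ball of radius $r$, the value of $c$ is $\pi v/r$ if $n=1$, about $4.81\,v/r$ if $n=2$, and $2\pi v/r$ if $n=3$. The shell $r_1<\|x\|<r_2$ in $\mathbb R^3$ combines proximity with collision avoidance, and has $c=2\pi v/(r_2-r_1)$. △

For convex $\Omega$, let $r_0$ be the distance from a maximizer of $\Phi$ to $\partial\Omega$, and put $\kappa:=1/(r_0\sqrt\lambda)$. For a Euclidean ball, $\kappa\le2/n$ by Cheeger's inequality.

**Lemma 1:** Let $Z$ be standard Gaussian. For $z\in\Omega$, $\xi\in\mathbb R^n$ and $s>0$,
$$\mathbb E\,\Phi(z+\xi+\sqrt sZ)^2\ge\Phi(z)^2\exp(-\lambda s-\|\xi\|^2/s).\tag{6}$$
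If $\Omega$ is convex, then $\kappa\le4$.

*Proof:* For a Brownian motion $B$, the process $\exp(\lambda t/2)\Phi(z+B_t)$, stopped on leaving $\Omega$, is a martingale. Hence
$$\mathbb E\,\Phi(z+\sqrt sZ)\ge\exp(-\lambda s/2)\Phi(z).\tag{7}$$
Let $\gamma$ be the density of $\sqrt sZ$. By Cauchy–Schwarz, the square of the left side of (7) is at most
$$\int\Phi(z+\zeta)^2\gamma(\zeta-\xi)\,d\zeta\cdot\int\frac{\gamma(\zeta)^2}{\gamma(\zeta-\xi)}\,d\zeta .$$
The last integral equals $\exp(\|\xi\|^2/s)$, which gives (6).

Now apply (7) at the maximizer with $s=1/\lambda$. A convex $\Omega$ lies in a half-space whose boundary is at distance $r_0$ from that point. Thus $\exp(-1/2)\le\frac12+r_0\sqrt{\lambda/2\pi}$, and $r_0\sqrt\lambda>1/4$. ∎

### D. Information carried by a link

Let $dy=h\,dt+dW$ on $[t_0,t_1]$, with $y(t_0)=0$. Here $W$ is a Brownian motion and $h$ is progressively measurable for a filtration $(\mathcal H_t)$, and $\mathbb E\int\|h\|^2<\infty$. For a countably generated $\mathcal A\subset\mathcal H_{t_0}$, put
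$$\hat h(t):=\mathbb E[h(t)\mid\mathcal A,y_{[t_0,t]}],\qquad m(\mathcal A):=\tfrac12\mathbb E\int\|h-\hat h\|^2dt .$$

**Lemma 2** ([21], [22, Chs. 7 and 16]): If $\mathcal A\subset\mathcal A'\subset\mathcal H_{t_0}$, then
$$I(\mathcal A';y\mid\mathcal A)=m(\mathcal A)-m(\mathcal A')\le\tfrac12\mathbb E\int\|h\|^2dt .$$

This is the difference of two instances of a classical formula: the mean relative entropy of the law of $y$ given $\mathcal A$, with respect to Wiener measure, is $\frac12\mathbb E\int\|\hat h\|^2$. We apply it to the links entering a group $U$, in the filtration enlarged by $\mathcal Y_0^U$. Their noises remain Brownian there by independence.

### E. Problem statement

A specification is *enforceable* if some scheme satisfies it with probability one, and respects all capacities, for all admissible velocities, disturbances and initial states.

**Problem 1:** Under Assumptions 1 and 2, determine for which capacities a conjunction of tasks (1) is enforceable.

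Section III constructs the observers, and Section IV proves the lower bound. Section V designs the controllers and compares the two. Section VI shows that the remaining logarithmic gap is unavoidable, and Section VII concludes.

## III. Decentralized State Observer

In all constructions, a leader transmits $x_j(t)-(1-t/a)_+x_j(0)$ in place of its state. This signal has an admissible velocity and equals $x_j(t)$ for $t\ge a$. We may therefore assume in the constructions that leaders start at the origin.

### A. One-hop observer

The sender knows a signal $x$ with $\dot x=b$. For a gain $\alpha>0$, consider
$$d\hat x=\alpha\,dy,\qquad h=2\alpha\nabla V(x-\hat x).\tag{8}$$
The receiver only integrates the link output. The sender knows $\hat x$ through feedback.

**Theorem 1:** Let $\Omega$ be a domain, let $b$ be progressively measurable with $\langle b\rangle<\infty$, and let $x(0)-\hat x(0)$ be a fixed point of $\Omega$. Then, almost surely, $x(t)-\hat x(t)\in\Omega$ for all $t\ge0$, and
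$$\tfrac12\langle h\rangle\le\alpha^2\lambda+\alpha^{-2}\langle b\rangle .\tag{9}$$
If $\langle b\rangle\le v^2$ and $\alpha^2=v/\sqrt\lambda$, the load is at most $c(\Omega,v)$.

*Proof:* The error $\tilde x:=x-\hat x$ obeys
$$d\tilde x=\big(b-2\alpha^2\nabla V(\tilde x)\big)dt-\alpha\,dW ,\tag{10}$$
which has a unique solution until it leaves $\Omega$. Itô's formula and (4) give
$$d(2V)+\tfrac12\|h\|^2dt=\big(\alpha^2\lambda+\alpha^{-2}\|b\|^2-\|\alpha\nabla V-\alpha^{-1}b\|^2\big)dt-h^\top dW .$$
Let $\tau_M$ be the first time at which $V(\tilde x)\ge M$. Before $\tau_M$ the signal $h$ is bounded, so
$$2M\,\mathbb P(\tau_M\le T)+\tfrac12\mathbb E\!\int_0^{T\wedge\tau_M}\!\|h\|^2\le2V(\tilde x(0))+\alpha^2\lambda T+\alpha^{-2}\,\mathbb E\!\int_0^T\!\|b\|^2 .$$
Letting $M\to\infty$ shows that the boundary is not reached by time $T$, and bounds the energy on $[0,T]$. Dividing by $T$ and letting $T\to\infty$ gives (9). ∎

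**Remark 2:** The correction term of the PPSO in [1] is also the gradient of a barrier. In (8) the barrier is matched to the shape of $\Omega$, and its gradient is evaluated by the sender. The error bound holds for every $\alpha$, so $v$ is needed only to minimize the load.

The estimate $\hat x$ is not differentiable. The receiver can smooth it without further communication.

**Lemma 3:** Let $V_\eta$ be the barrier of $\mathbb B_\eta$. Let $\dot{\check x}=-2\alpha^2\nabla V_\eta(\check x-\hat x)$ with $\check x(0)=\hat x(0)$. Then, almost surely, $\check x$ is continuously differentiable and $\|\check x-\hat x\|<\eta$ at all times. Moreover,
$$\langle\dot{\check x}\rangle\le2\alpha^2\big(\alpha^2\lambda(\mathbb B_\eta)+\langle h\rangle\big).$$

*Proof:* The difference $\check x-\hat x$ obeys (10) with barrier $V_\eta$ and $b=-\alpha h$. The proof of Theorem 1 applies. ∎

### B. Error-free forwarding

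If (8) is cascaded, the bound (9) deteriorates at every hop. We therefore forward discrete symbols and use (8) only for a residual. Zero-error signaling with feedback is known [16], and we prove the form that we need.

**Lemma 4:** Let $\pi$ be a positive probability distribution on $\{0,1,2,\dots\}$. A symbol $J$, known to the sender at the start of an interval of any length $\tau>0$, can be delivered by its end with probability one. Conditionally on the past, $\frac12\mathbb E\int h^2\le\ln(1/\pi_J)$.

*Proof:* Consider first a bit $\omega$, with weight $p_0$ on the value $1$. Put $\gamma(t)=(\tau-t)^{-1/2}$. Both ends compute
$$d\theta=\gamma\,dy+\gamma^2(p-\tfrac12)\,dt,\qquad p=\frac1{1+\exp(-\theta)},\qquad p(0)=p_0 ,$$
and the sender transmits $h=\gamma(\omega-p)$. Then $d\theta=\gamma^2(\omega-\frac12)dt+\gamma\,dW$. Since $\int_0^\tau\gamma^2=\infty$, almost surely $\theta\to+\infty$ if $\omega=1$, and $\theta\to-\infty$ if $\omega=0$.

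For $\omega=1$, Itô's formula gives $d\ln p=\frac12h^2dt+h\,dW$. As $\ln p\le0$, we get $\frac12\mathbb E\int h^2\le\ln(1/p_0)$. The case $\omega=0$ is symmetric.

For a general symbol, answer the questions "$J=0$?", "$J=1$?", … on intervals of lengths $\tau/2,\tau/4,\dots$, until the answer is yes. Use the weight $\pi_m/\sum_{l\ge m}\pi_l$ for question $m$. The bounds add up to $\ln(1/\pi_J)$. ∎

### C. $k$-hop observer

**Theorem 2:** Let $\Omega$ be a convex domain, $j$ a leader, and $\mathcal R$ a set of agents. Let $\mathsf T$ be a random directed tree in $\mathcal G_C$ that is rooted at $j$ and always contains $\mathcal R$. There is a compact set $\Omega_0\subset\Omega$ such that, for every $\eta>0$, some observer has the following properties for all admissible $b_j$.

(i) Its load on each link $e$ is at most $(1+K\kappa^{1/3})\,c(\Omega,v_j)\,\mathbb P(e\in\mathsf T)$.

(ii) Each $i\in\mathcal R$ computes a locally Lipschitz estimate $\hat x^i$. There is a signal $x^\circ$, the same for all $i$, such that almost surely $x_j-x^\circ\in\Omega_0$ and $\|\hat x^i-x^\circ\|\le\eta$ at all times.

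*Proof:* Step A defines the updates of a quantized state, and Step B schedules them. Step C bounds the load, and Step D covers the times between updates.

Drop the index $j$ and write $c=c(\Omega,v)$. Translate $\Omega$ so that $\Phi$ is maximal at $0$, which only shifts the estimates by a constant. The gauge $|\cdot|_\Omega$ is subadditive and is at most $\|\cdot\|/r_0$. Set
$$\beta:=\kappa^{1/3}/7<\tfrac14,\qquad\Omega':=(1-2\beta)\Omega,\qquad\delta:=\beta r_0/v .$$
Let $\lambda'$ and $\Phi'$ belong to $\Omega'$, and put $\alpha^2:=v/\sqrt{\lambda'}$.

**Step A (updates):** The leader maintains a point $z$, initially $0$, and time $0$ counts as an update. Suppose that an update occurs at $t$ and that the previous one occurred at $t'$. Put $s=\alpha^2(t-t')$. Just after $t$, the agents draw shared independent standard Gaussian vectors $Z_1,Z_2,\dots$. The leader computes
$$q_m:=\Phi'\big(x(t)-z-\sqrt sZ_m\big)^2\in[0,1].$$
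It selects the least index $J$ maximizing $q_m/m$, and replaces $z$ by $z+\sqrt sZ_J$. Almost surely $q_J>0$, so $x(t)-z\in\Omega'$ after the update.

Condition on the past up to $t$, and let $\bar q=\mathbb Eq_1$. For $u>0$,
$$\mathbb P\Big(\frac{\bar qJ}{q_J}>u\Big)=\prod_{m\ge1}\mathbb P\Big(\frac{uq_1}{\bar q}<m\Big)\le\exp\Big(-\mathbb E\Big\lfloor\frac{uq_1}{\bar q}\Big\rfloor\Big)\le\exp(1-u).$$
Hence $\mathbb E[\bar qJ/q_J]\le2$, and Jensen's inequality gives $\mathbb E[\ln J-\ln q_J]\le\ln2-\ln\bar q$.

Let $q'$ be the value of $q_J$ at the previous update, with $q'=1$ initially. Apply (6) with $\xi=x(t)-x(t')$, and use $\|\xi\|^2\le(t-t')\int_{t'}^t\|b\|^2$. This yields
$$\mathbb E[\ln J-\ln q_J]\le\ln2-\ln q'+\int_{t'}^t\big(\alpha^2\lambda'+\alpha^{-2}\|b\|^2\big).$$
The nonnegative terms $-\ln q_J$ telescope. If there are $n(T)$ updates in $(0,T]$, we obtain
$$\mathbb E\sum_{\text{updates}}\ln J\le\alpha^2\lambda'T+\alpha^{-2}\,\mathbb E\int_0^T\|b\|^2+\ln2\cdot\mathbb E\,n(T).\tag{11}$$

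**Step B (schedule):** For $p=0,1,\dots$, place $2^p$ equally spaced *ticks* in the block $[p\delta,(p+1)\delta)$, starting at its left end. The *level* of a tick $t$ is the least $\ell\ge0$ for which $2^\ell t/\delta$ is an integer. Put $a_\ell:=\beta(1-2^{-\ell/4})$.

The leader updates at every tick of level $0$. At a tick of level $\ell\ge1$, it updates exactly when $|x(t)-x(t')|_\Omega>a_\ell$. After a tick of level $\ell$, the displacement since the latest update therefore has gauge at most $a_\ell$. Consequently,
$$x(t)-z\in(1-\beta)\Omega\quad\text{after every tick.}\tag{12}$$

Consider an update of level $\ell\ge1$ at $t$. The time $t^-=t-2^{-\ell}\delta$ is a tick of lower level. Either $t'>t^-$, or $|x(t^-)-x(t')|_\Omega\le a_{\ell-1}$. In both cases,
$$\int_{t^-}^t\|b\|\ge r_0(a_\ell-a_{\ell-1})\ge\frac{v\delta\,2^{-\ell/4}}6,\qquad\text{so}\qquad\int_{t^-}^t\|b\|^2\ge\frac{v^2\delta\,2^{\ell/2}}{36}.$$
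For fixed $\ell$ these intervals are disjoint. The number $n_\ell(T)$ of updates of level $\ell$ is thus at most $36\cdot2^{-\ell/2}(v^2\delta)^{-1}\int_0^T\|b\|^2$. Also $n_0(T)\le T/\delta$. Summing over the levels gives
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{\ell\ge0}(\ell+1)n_\ell(T)\le K/\delta .\tag{13}$$

**Step C (transmission):** The symbol of a tick is $J$ if there is an update, and $0$ otherwise. At level $\ell$, use the weights
$$\pi_0=1-\tfrac124^{-\ell},\qquad\pi_m=\tfrac124^{-\ell}\,\frac{m^{-1-\beta}}{\sum_{l\ge1}l^{-1-\beta}}\quad(m\ge1).$$
The cost $\ln(1/\pi_0)$ of a silent tick is at most $4^{-\ell}$, which totals at most $1$ per block. An update costs at most $(1+\beta)\ln J+(2\ell+1)\ln2+1/\beta$. By (11), (13) and $1/\delta=\kappa c/(2\beta)$, the long-run expected cost per unit time is at most
$$\frac{1+\beta}{1-2\beta}\,c+\frac K{\beta\delta}\le\Big(1+6\beta+\frac{K\kappa}{\beta^2}\Big)c\le(1+K\kappa^{1/3})\,c .$$

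Divide the time between consecutive ticks into $N$ equal parts. In the first part, the agents draw the $Z_m$ and an independent copy of $\mathsf T$. In the remaining parts, the symbol descends that tree one depth at a time, by Lemma 4. Relays need to know only the level of the tick. The tree is independent of the symbol, so this traffic satisfies (i). Every agent in $\mathcal R$ learns $z$ by the next tick.

**Step D (between ticks):** List the ticks as $0=t_0<t_1<\cdots$, and let $z_m$ be the value of $z$ after $t_m$. Let $\bar z$ and $\bar x$ vanish on $[0,t_2]$ and interpolate linearly the values $\bar z(t_{m+2})=z_m$ and $\bar x(t_{m+2})=x(t_m)$. The agents in $\mathcal R$ know $\bar z$ causally.

Put $x^\circ:=\bar z+x-\bar x$. By (12) and convexity,
$$x-x^\circ=\bar x-\bar z\in\Omega_0:=(1-\beta)\overline\Omega .$$

It remains to convey $x-\bar x$. Let $\varrho$ be this signal minus its projection onto the closed ball of radius $\eta/2$. The velocity $b$ is bounded and the tick spacing tends to zero. Hence $\varrho$ is Lipschitz and vanishes after some deterministic time, which need not be known. In particular, $\langle\dot\varrho\rangle=0$.

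Fix a tree that $\mathsf T$ equals with positive probability. Send $\varrho$ down this tree on separate coordinates. On each link use (8) followed by Lemma 3, both with the ball $\mathbb B_{\eta/4N}$ and a gain $\alpha_0$. Each relay forwards its smoothed estimate. Let $\lambda_0=\lambda(\mathbb B_{\eta/4N})$. The signals $h_d$ at depth $d$ satisfy
$$\langle h_1\rangle\le2\alpha_0^2\lambda_0,\qquad\langle h_{d+1}\rangle\le6\alpha_0^2\lambda_0+4\langle h_d\rangle .$$
Thus $\langle h_d\rangle\le4^N\alpha_0^2\lambda_0$. For small $\alpha_0$, this extra load is absorbed in (i) by increasing $K$ by one. Each $i\in\mathcal R$ obtains a smoothed estimate $\check\varrho^i$ within $\eta/2$ of $\varrho$ at all times. Then $\hat x^i:=\bar z+\check\varrho^i$ satisfies (ii). ∎

**Remark 3:** If a pointwise bound on $b$ is known, the tick spacing can be frozen at a positive value for which $\|x-\bar x\|\le\eta/2$. The rate in (i) does not depend on that bound.

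## IV. Cut Condition for Task Satisfaction

The barrier also generates the worst leader motion, in which the leader climbs $V$.

**Theorem 3:** Let $S\subset\mathcal V$ contain the distinct leaders $j_1,\dots,j_m$. Let $i_1,\dots,i_m\notin S$, and let $\Omega_1,\dots,\Omega_m$ be domains. If $\bigwedge_pG_{[a,\infty)}(x_{j_p}-x_{i_p}\in\Omega_p)$ is enforceable, then
$$C(S)\ge\sum_{p=1}^mc(\Omega_p,v_{j_p}).$$

*Proof:* Fix an enforcing scheme. Let $X$ stack the states of the $m$ leaders, and put $\tilde x_p=x_{j_p}-x_{i_p}$. Let $X(0)$ be uniform on a unit cube, independently of the noises. Set all other initial states, all disturbances and all other leader velocities to zero. Write $\mathcal Y_t$ for $\mathcal Y_t^{\mathcal V\setminus S}$. The states $x_{i_p}$ are adapted to it.

**Step A (leader motion):** Fix $\varepsilon,\tau>0$. Let $\lambda_p$ be the principal eigenvalue of the $\varepsilon$-neighborhood of $\Omega_p$. Choose a smooth compactly supported $V_p:\mathbb R^n\to\mathbb R$ that agrees near $\overline\Omega_p$ with minus the logarithm of the corresponding eigenfunction. Then $V_p$ satisfies (4) on $\Omega_p$, with $\lambda=\lambda_p$.

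The leaders rest until time $a$. With $t_q=a+q\tau$, define recursively on $[t_q,t_{q+1})$
$$b_{j_p}=\theta_{pq}\nabla V_p(\tilde x_p(t_q)),\qquad\theta_{pq}=\frac{2v_{j_p}\sqrt{\lambda_p}}{\lambda_p+G_{pq}},\qquad G_{pq}=\mathbb E\|\nabla V_p(\tilde x_p(t_q))\|^2 .$$
The deterministic gains $\theta_{pq}$ are at most $2v_{j_p}/\sqrt{\lambda_p}$, so the velocities are bounded. Also,
$$\mathbb E\|b_{j_p}\|^2=v_{j_p}^2\frac{4\lambda_pG_{pq}}{(\lambda_p+G_{pq})^2}\le v_{j_p}^2 .$$
The motion is therefore admissible, and $\tilde x_p(t_q)\in\Omega_p$ almost surely.

**Step B (entropy production):** Given $\mathcal Y_{t_q}$, the points $x_{i_p}(t_q)$ are constants. So $X(t_{q+1})$ is the image of $X(t_q)$ under a map that is a diffeomorphism for small $\tau$. The logarithm of its Jacobian determinant is
$$\tau\sum_p\theta_{pq}\Delta V_p(\tilde x_p(t_q))+O(\tau^2),$$
where the error is uniform in $q$ and in the state. By (4), $\mathbb E\,\Delta V_p(\tilde x_p(t_q))=\lambda_p+G_{pq}$. With $c_\varepsilon:=\sum_p2v_{j_p}\sqrt{\lambda_p}$, this gives
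$$\mathsf h(X(t_{q+1})\mid\mathcal Y_{t_q})=\mathsf h(X(t_q)\mid\mathcal Y_{t_q})+\tau c_\varepsilon+O(\tau^2).\tag{14}$$

**Step C (entropy removal):** Let $h$ stack the signals on the links leaving $S$. The vector $X(t_{q+1})$ is already determined at time $t_q$. Hence Lemma 2 gives
$$\mathsf h(X(t_{q+1})\mid\mathcal Y_{t_{q+1}})\ge\mathsf h(X(t_{q+1})\mid\mathcal Y_{t_q})-\tfrac12\mathbb E\int_{t_q}^{t_{q+1}}\|h\|^2 .\tag{15}$$
The same bound holds on $[0,a]$, starting from $\mathsf h(X(0)\mid\mathcal Y_0)=0$. By induction all these entropies are finite.

Given $\mathcal Y_{t_Q}$, the vector $X(t_Q)$ lies in a translate of $\prod_p\Omega_p$. Summing (14) and (15) therefore yields
$$\sum_p\ln\operatorname{vol}(\Omega_p)\ge Q\tau\big(c_\varepsilon-O(\tau)\big)-\tfrac12\mathbb E\int_0^{t_Q}\|h\|^2 .$$
Divide by $t_Q$ and let $Q\to\infty$ to get $C(S)\ge c_\varepsilon-O(\tau)$. Finally let $\tau\to0$, and then $\varepsilon\to0$. ∎

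**Remark 4:** Suppose that leaders obey the pointwise limit $\|b\|\le v$ and that $\Omega=\mathbb B_r$. The same proof with $b=v\tilde x/r$, saturated outside the ball, gives the lower bound $nv/r$. This is at least $c(\mathbb B_r,v)/\pi$, because the ball contains a cube of half-side $r/\sqrt n$. For Euclidean balls, a pointwise speed limit thus weakens the necessary condition by at most a factor $\pi$.

## V. Distributed Controller Design

Each follower tracks a locally Lipschitz reference $x_i^{\rm ref}$, built from its own estimates, with a standard PPC law:
$$u_i=-\frac{g_i(x_i)^\top z_i}{\eta^2-\|z_i\|^2},\qquad z_i:=x_i-x_i^{\rm ref}-(1-t/a)_+\big(x_i(0)-x_i^{\rm ref}(0)\big).\tag{16}$$

**Lemma 5:** Under (16), the state $x_i$ exists for all times, and $\|x_i-x_i^{\rm ref}\|<\eta$ for $t\ge a$.

*Proof:* Fix a sample path and a finite horizon. We have $z_i(0)=0$, and $x_i$ stays in a compact set while $\|z_i\|<\eta$. There $g_ig_i^\top\succeq\varepsilon I$ for some $\varepsilon>0$, and the terms of $\dot z_i$ other than $g_iu_i$ are bounded by some $M$. The function $B=-\frac12\ln(\eta^2-\|z_i\|^2)$ thus satisfies
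$$\dot B\le M\|\nabla B\|-\varepsilon\|\nabla B\|^2\le M^2/(4\varepsilon),$$
so it remains finite. ∎

### A. One task

**Theorem 4:** Consider the task (1) for a leader $j$ and a follower $i$, under Assumptions 1 and 2. Let $c=c(\Omega,v_j)$.

(i) Suppose that the network is one link from $j$ to $i$, of capacity $C$. The task is enforceable if $C>c$, and it is not enforceable if $C<c$.

(ii) Suppose that $\Omega$ is convex, and let $F$ be the capacity of a minimum cut from $j$ to $i$ in an arbitrary directed network. The task is enforceable if $F\ge(1+K\kappa^{1/3})c$, and it is not enforceable if $F<c$.

*Proof:* Both negative statements follow from Theorem 3.

For (i), choose a smooth domain $\Omega'$ with closure in $\Omega$ and $c(\Omega',v_j)<C$. Apply Theorem 1 to $\Omega'$, smooth the estimate by Lemma 3, and track it by (16). For small $\eta$ the task holds.

For (ii), decompose a maximum flow into paths. Selecting a path with probability proportional to its flow gives $\mathbb P(e\in\mathsf T)\le C_e/F$. Apply Theorem 2 and (16), with $2\eta$ less than the distance from $\Omega_0$ to $\partial\Omega$. ∎

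### B. Formation tasks

**Task dependency graph:** Fix a norm $|\cdot|$ on $\mathbb R^n$ with open unit ball $\mathbb B$, and nominal positions $d_i\in\mathbb R^n$. An undirected graph $\mathcal G_T=(\mathcal V,\mathcal E_T)$ with tolerances $r_{il}>0$ defines the specification
$$\phi=\bigwedge_{\{i,l\}\in\mathcal E_T}G_{[a,\infty)}\big(|x_i-x_l-(d_i-d_l)|<r_{il}\big).\tag{17}$$

**Assumption 3:** (i) The graph $\mathcal G_C$ is connected, and each link has a reverse link of the same capacity. (ii) Each connected component of $\mathcal G_T$ contains at most one leader.

Condition (ii) is necessary, since two leaders can move apart. The graph $\mathcal G_T$ may have cycles and need not share any edge with $\mathcal G_C$.

Give each task edge the length $r_{il}$. For a leader $j\in S$, let $D_j(S)$ be its distance in $\mathcal G_T$ to the nearest agent outside $S$, possibly infinite. Define
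$$\operatorname{dem}(S):=\sum_{j\in\mathcal L\cap S}\frac{c(\mathbb B,v_j)}{D_j(S)},\qquad\Lambda:=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\operatorname{dem}(S)}{C(S)} .\tag{18}$$

**Example 2:** Suppose there is one leader. Let $D_i$ be the task distance from it to agent $i$, and $F_i$ the minimum communication cut between them. Then $\Lambda=c(\mathbb B,v)/\min_i(D_iF_i)$, where $i$ ranges over the followers. △

We use the following result on routing.

**Lemma 6** (Räcke [18]): For every connected undirected capacitated graph on $N\ge2$ vertices, there is a random tree whose leaves are these vertices, with the following properties. Its nodes are mapped to vertices, with each leaf mapped to itself. Each of its edges $f$ is mapped to a path $P_f$ joining the images of its ends. If $S_f$ is the set of leaves on one side of $f$, then every edge $e$ of the graph satisfies
$$\mathbb E\sum_{f:\,e\in P_f}C(S_f)\le K\,C_e\ln N .$$

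**Theorem 5:** Under Assumptions 1–3, the following hold for the specification (17), with a universal constant $K$.

(i) If $\phi$ is enforceable, then $\Lambda\le1$.

(ii) If $\Lambda\le1/(K\ln N)$, then $\phi$ is enforceable.

(iii) If $\mathcal G_C$ is a tree, then $\Lambda\le1/K$ suffices.

*Proof:* **Step A (necessity):** Fix $S$. For each leader $j\in S$ with $D_j(S)<\infty$, choose a nearest agent $i\notin S$. The triangle inequality along a shortest task path shows that $\phi$ implies
$$x_j-x_i\in d_j-d_i+D_j(S)\,\mathbb B\qquad(t\ge a).$$
Theorem 3 gives $C(S)\ge\operatorname{dem}(S)$.

**Step B (references):** Agents in a component without a leader track their nominal positions. Now consider the component of a leader $j$, and let $D_i$ be the task distance from $j$ to $i$.

For $s\in\mathbb Z$, let *stream* $(j,s)$ be the observer of Theorem 2 for $\Omega=2^{s-2}\mathbb B$, with common signal $x_s^\circ$. A follower with $2^s\le D_i<2^{s+1}$ subscribes to the streams $(j,s)$ and $(j,s+1)$. Streams without subscribers are not transmitted, and for them we put $x_s^\circ=x_j$.

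At each time, define a curve $\Gamma$ on $[0,\infty)$ by $\Gamma(0)=x_j$, $\Gamma(2^s)=x_s^\circ$, and linear interpolation. Since
$$|x_{s+1}^\circ-x_s^\circ|\le2^{s-1}+2^{s-2}=\tfrac34\,2^s,$$
this curve is $\frac34$-Lipschitz. Each task edge has $|D_i-D_l|\le r_{il}$. Hence
$$|\Gamma(D_i)-\Gamma(D_l)|\le\tfrac34r_{il}.$$

Follower $i$ interpolates its own two estimates in the same way, adds $d_i-d_j$, and tracks the result by (16). For $t\ge a$, the point $x_i-d_i+d_j$ is then within Euclidean distance $2\eta$ of $\Gamma(D_i)$. For the leader, the two points coincide. A small $\eta$ therefore gives all the tasks in (17).

**Step C (routing):** By Theorem 2 and Lemma 1, stream $(j,s)$ has rate at most $Kc(\mathbb B,v_j)2^{-s}$. Its *terminals* are $j$ and its subscribers.

Suppose that $j\in S$ and that some subscriber of $(j,s)$ is outside $S$. Then $2^s>D_j(S)/2$, and the sum of $2^{-s}$ over all such $s$ is at most $4/D_j(S)$. The same holds with the two sides of the cut exchanged. The streams with terminals on both sides therefore have total rate at most
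$$K\big(\operatorname{dem}(S)+\operatorname{dem}(\mathcal V\setminus S)\big)\le2K\Lambda\,C(S).\tag{19}$$
Streams use separate coordinates of a link, so their loads add.

If $\mathcal G_C$ is a tree, route each stream on the subtree spanning its terminals. Apply (19) to the cut defined by an edge $e$. The load on $e$ is at most $2K\Lambda C_e$, which proves (iii).

In general, draw the tree of Lemma 6. For each stream, take the union of the paths $P_f$ over the edges $f$ that separate its terminals. This subgraph is connected and contains the terminals. Let $\mathsf T$ be a spanning tree of it, oriented away from the leader. By Theorem 2, (19) and Lemma 6, the total load on $e$ is at most
$$2K\Lambda\;\mathbb E\sum_{f:\,e\in P_f}C(S_f)\le K'\Lambda\,C_e\ln N$$
for a universal $K'$. This proves (ii). ∎

**Remark 5:** Multiplying all tolerances by a factor divides $\Lambda$ by that factor. Thus the infimum of the factors for which (17) becomes enforceable lies between $\Lambda$ and $K\Lambda\ln N$.

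## VI. Case Study: Diamond Networks

The logarithm in Theorem 5 comes from routing, so one might hope to remove it by letting relays mix streams. The following family shows that this is impossible.

Let $H_0$ be a single edge, one end of which is called $o$. Obtain $H_{p+1}$ from $H_p$ by replacing each edge with two parallel paths of length two. Fix $L\ge1$, and give each edge of $H_L$ capacity $1$ in both directions. The graph $H_L$ has $4^L$ edges.

For $0\le\ell<L$, the vertices of *rank* $\ell$ are those created in forming $H_{L-\ell}$. There are $\frac124^{L-\ell}$ of them. In $H_{L-\ell}$ each has two neighbors, and each edge has exactly one end of rank $\ell$.

All vertices of $H_L$ are followers, and $n=1$. For each $0\le\ell<L$, attach a leader $j_\ell$ to $o$ by an edge of capacity $2^\ell$, and set $v_\ell=6\cdot2^\ell/L$. Each vertex $i$ of rank $\ell$ has the task $G_{[a,\infty)}(|x_{j_\ell}-x_i|<1)$.

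**Theorem 6:** For every $L\ge1$, this instance satisfies Assumption 3 and $\Lambda\le80/\ln N$, but it is not enforceable. Hence the order $\ln N$ in Theorem 5(ii) is optimal.

*Proof:* **Step A (cuts):** Each edge of $H_{L-\ell}$ becomes a copy of $H_\ell$ in $H_L$, which contains $2^\ell$ edge-disjoint paths between its ends. So every cut separating $j_\ell$ from a vertex of rank $\ell$ has capacity at least $2^\ell$.

Let $\ell$ be the largest index contributing to $\operatorname{dem}(S)$. Then
$$\operatorname{dem}(S)\le\pi(v_0+\dots+v_\ell)\le2\pi v_\ell\le\frac{12\pi}L\,C(S).$$
Since $N\le2\cdot4^L$, we have $\ln N\le3L\ln2$. This gives $\Lambda\le80/\ln N$.

**Step B (required information):** Suppose that a scheme enforces the specification. Set all initial states and disturbances to zero. Leader $j_\ell$ rests until time $a$. It then moves with velocity $\pm v_\ell$ on consecutive intervals of length $1/v_\ell$. All signs are independent and fair, and $X_\ell$ denotes the sign sequence of $j_\ell$.

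At the end of an interval, the two possible positions of the leader differ by $2$. Any follower of rank $\ell$ is at distance less than $1$ from the true one. Its path up to time $T>a$ therefore determines the first $\lfloor v_\ell(T-a)\rfloor$ signs. Put $I_\ell:=\lfloor v_\ell(T-a)\rfloor\ln2$.

For a group $U$ of followers and a link $e$, define
$$m_e(U,\ell):=\tfrac12\mathbb E\int_0^T\big\|h_e-\mathbb E[h_e\mid\mathcal Y_t^U,X_0,\dots,X_{\ell-1}]\big\|^2dt .$$
This quantity is nonincreasing in $\ell$. It is also nonincreasing in $U$, because Assumption 2 gives $\mathcal Y_t^U\subset\mathcal Y_t^{U'}$ whenever $U\subset U'$. If $U$ contains a vertex of rank $\ell$, then Lemma 2 gives
$$\sum_{e\text{ entering }U}\big(m_e(U,\ell)-m_e(U,\ell+1)\big)=I(X_\ell;\mathcal Y_T^U\mid\mathcal Y_0^U,X_0,\dots,X_{\ell-1})\ge I_\ell .\tag{20}$$

**Step C (random contraction):** We build random partitions $\mathcal P_0,\dots,\mathcal P_L$ of the agents, independently of the system. The parts of $\mathcal P_\ell$ are indexed by the vertices of $H_{L-\ell}$, and each part contains its index. In $\mathcal P_0$ all parts are singletons, except that the leaders join the part of $o$. To obtain $\mathcal P_{\ell+1}$, merge the part of each vertex of rank $\ell$ with the part of one of its two neighbors in $H_{L-\ell}$, chosen by a fair coin.

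By induction, a link between different parts of $\mathcal P_\ell$ joins parts whose indices are adjacent in $H_{L-\ell}$. Exactly one of these indices has rank $\ell$. The link therefore becomes internal at the next merge with probability $\frac12$.

Define
$$\Psi_\ell:=\sum_{U\in\mathcal P_\ell,\ o\notin U}\ \sum_{e\text{ entering }U}m_e(U,\ell)\ge0 .$$
We pass from $\Psi_\ell$ to $\Psi_{\ell+1}$ in two stages. First replace each $m_e(U,\ell)$ by $m_e(U,\ell+1)$. By (20), the sum drops by at least $\frac124^{L-\ell}I_\ell$. Then merge the parts. Each term disappears with probability at least $\frac12$, no surviving term increases, and no new term appears. Averaging over the coins gives
$$\mathbb E\Psi_{\ell+1}\le\tfrac12\big(\mathbb E\Psi_\ell-\tfrac124^{L-\ell}I_\ell\big).$$
Multiply by $2^{\ell+1}$, sum over $\ell$, and use $\Psi_L\ge0$:
$$\sum_{\ell=0}^{L-1}2^\ell\cdot\tfrac124^{L-\ell}I_\ell\le\Psi_0\le\sum_{e\text{ in }H_L}\tfrac12\mathbb E\int_0^T\|h_e\|^2 .$$

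Divide by $T$ and let $T\to\infty$. The left side tends to $3\ln2\cdot4^L$. The upper limit of the right side is at most the total capacity $2\cdot4^L$. Since $3\ln2>2$, this is a contradiction. ∎

## VII. Conclusions

Over one Gaussian link with ideal feedback, an almost sure STL constraint on a relative position has the capacity threshold $2v\sqrt{\lambda(\Omega)}$. A prescribed performance observer built from the principal eigenfunction attains it. For convex constraints, relaying costs at most a universal factor. For formation tasks on networks with symmetric capacities, task distances and communication cuts determine the required capacity up to a factor of order $\ln N$, and this order is optimal.

The constructions rely on links without delay or peak power limits, and on unconstrained inputs. The exact multi-hop constant in a fixed dimension remains open. So does the gap in Theorem 5 for a single leader, since Theorem 6 uses a logarithmic number of leaders. Predicates that couple three or more agents are a further open case.

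## References

[1] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Control of multi-agent systems under STL specifications based on prescribed performance observers," arXiv:2604.22315, 2026.

[2] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies," arXiv:2610.28094, 2026.

[3] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004.

[4] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[5] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," arXiv:1703.07094, 2017.

[6] S. Liu, A. Saoud, and D. V. Dimarogonas, "Controller synthesis of collaborative signal temporal logic tasks for multi-agent systems via assume-guarantee contracts," arXiv:2309.13499, 2023.

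[7] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Communication-constrained STL task decomposition through convex optimization," arXiv:2402.17585, 2024.

[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[10] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

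[13] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317, 2019.

[14] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[15] R. G. Pinsky, "On the convergence of diffusion processes conditioned to remain in a bounded region for large time to limiting positive recurrent diffusion processes," *Ann. Probab.*, vol. 13, 1985.

[16] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. ACM STOC*, 2008.

[19] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.*, vol. 4, 1991.

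[20] D. Daners, "Domain perturbation for linear and semi-linear boundary value problems," in *Handbook of Differential Equations: Stationary Partial Differential Equations*, vol. 6, Elsevier, 2008.

[21] T. T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[22] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes*, vols. I and II, 2nd ed., Springer, 2001.
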